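# NONPARAMETRIC ESTIMATION OF A SMOOTH INCOME DENSITY AND OF ITS GINI INDEX: THE EQUIVALENT KERNEL OF MAXIMUM LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION AND PROBLEM STATEMENT

An empirical study of incomes usually has two aims. One is to see the shape of the distribution, and in particular whether it is made of distinct groups. The other is to measure its inequality, most often through the Gini index $R$. Unimodal parametric models can conceal the shape (Park and Marron, 1990). Conti and Giorgi (2001) therefore proposed to estimate the density with a nonnegative kernel and to report the Gini index of that estimate, with a confidence interval. Their Remark 3 suggests that the interval may be used however slowly the bandwidth $h$ tends to zero, so that one estimate serves both aims.

For the ordinary kernel estimator this is not so. If the kernel has unit variance and the income density $f_X$ is square integrable, smoothing adds $(2+o(1))h^2\int f_X^2$ to the mean difference. The interval thus requires $h=o(n^{-1/4})$, and its coverage tends to zero at the usual order $n^{-1/5}$. Bandwidths as small as $o(n^{-1/4})$, on the other hand, give a poor density estimate with a diverging expected number of modes (Mammen, Marron and Fisher, 1992).

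Other estimators are known to be accurate both for a density and for its functionals. Bickel and Ritov (2003) named this the plug-in property. It has been proved for signed kernels and wavelet projections (Giné and Nickl, 2008, 2010), for maximum likelihood over a prescribed smoothness ball (Nickl, 2007), and for monotone densities (Mukherjee and Sen, 2018).

Here we keep a nonnegative kernel, the Gaussian one, and a single bandwidth, but let the likelihood choose the centres and the weights. On the logarithmic scale the result is a finite mixture of lognormal subpopulations, a description of incomes already in use (Flachaire and Nuñez, 2007). This is the estimator of Kiefer and Wolfowitz (1956) with a shrinking scale. It is also known as the convolution sieve (Geman and Hwang, 1982) and as the maximum likelihood kernel estimator (Jones and Henderson, 2009).

The estimator is nonlinear, and the related theory consists mainly of bounds with logarithmic losses. Genovese and Wasserman (2000), Ghosal and van der Vaart (2001) and Zhang (2009) give Hellinger rates when the population is itself a Gaussian mixture. For general smooth densities, Kruijer, Rousseau and van der Vaart (2010) and Maugis-Rabusseau and Michel (2013) show that Bayesian and penalized mixtures are minimax up to powers of $\log n$. To our knowledge, neither a limit distribution nor an exact rate was known for the convolution sieve.

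Our main result identifies its equivalent kernel, in the sense in which Silverman (1984) did so for splines. It is the infinite-order Fourier integral kernel (Davis, 1975)

$$S_\Omega(y)=\frac{\sin \Omega y}{\pi y},\qquad \Omega=\frac{\sqrt{\log (nh)}}{h}.$$

More precisely, let $n^{-1+\delta}\le h\le n^{-\delta}$ for some $\delta>0$, and let the density $f$ of log income be positive and $\beta$-Hölder near the points considered, for any $\beta>0$. Under a logarithmic amount of undersmoothing, the error of the estimator at a point is to first order the centred sample mean of $S_\Omega$. It is asymptotically normal with variance $f\sqrt{\log(nh)}/(\pi nh)$. With a suitable bandwidth, the integrated squared error on compact intervals attains the minimax rate $n^{-2\beta/(2\beta+1)}$, with no logarithmic loss (Proposition 3).

Suppose further that income has finite variance and that $\log f$ satisfies a Hölder condition on the whole line. Then the same estimate, with the same bandwidth, gives a valid interval for $R$, and its distribution function and Lorenz curve are within $o_p(n^{-1/2})$ of the empirical ones (Propositions 4 and 5). For the usual smooth income models with finite variance, and for their finite mixtures, the interval is valid whenever $h$ is at most some negative power of $n$.

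## 2. THE ESTIMATOR: BASICS AND CONSISTENCY RESULTS

Let $X_1,\dots,X_n$ be a random sample of positive incomes, with sample mean $\bar X$. Let $Y_i=\log X_i$ have law $P$ and distribution function $F$, with empirical versions $P_n$ and $F_n$. Write $\varphi_h$ for the $N(0,h^2)$ density, and $\varphi=\varphi_1$. The estimator is

$$\hat f=\varphi_h*\hat G, \tag{1}$$

where $\hat G$ maximizes $\sum_i\log(\varphi_h*G)(Y_i)$ over all probability measures $G$. By Lindsay (1983), there is a maximizer with at most $n$ atoms, and it satisfies

$$\hat D(\theta):=\int\frac{\varphi_h(y-\theta)}{\hat f(y)}\,P_n(dy)\le 1\quad\text{for all }\theta,\qquad \hat D=1\text{ on the support of }\hat G. \tag{2}$$

Let $\hat P$ and $\hat F$ be the law and the distribution function of $\hat f$. Let $\hat\mu$, $\hat\Delta$ and $\hat R=\hat\Delta/(2\hat\mu)$ be the mean, the mean difference and the Gini index of the corresponding income distribution. If $\hat G$ has atoms $\theta_j$ with weights $w_j$, and $\Phi$ is the standard normal distribution function, then

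$$\hat R=\frac{\sum_{j,k}w_jw_ke^{\theta_j}\left\{2\Phi\left(\frac{\theta_j-\theta_k+h^2}{h\sqrt2}\right)-1\right\}}{\sum_jw_je^{\theta_j}}.$$

The sample counterparts are $\Delta_n=n^{-2}\sum_{i,j}|X_i-X_j|$ and $R_n=\Delta_n/(2\bar X)$. Finally,

$$W=\int|\hat F(y)-F_n(y)|\,e^y\,dy$$

is the Wasserstein distance of order one between the fitted and the empirical income distributions.

*Proposition 1.* For every sample, every $h>0$ and every atom $\theta$ of $\hat G$, the measure $\pi_\theta(dy)=\varphi_h(y-\theta)P_n(dy)/\hat f(y)$ is a probability with mean $\theta$, and

$$P_n=\int\pi_\theta\,\hat G(d\theta),\qquad \int e^{t(y-\theta)}\pi_\theta(dy)\le e^{t^2h^2/2}\quad(t\in\mathbb R). \tag{3}$$

Moreover,

$$\pi_\theta([\theta-2h,\theta+2h])\ge\tfrac34,\qquad \hat G([s,t])\le\tfrac43P_n([s-2h,t+2h]). \tag{4}$$

Both $|\hat R-R_n|$ and the uniform distance between the fitted and the empirical Lorenz curves are at most

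$$2W/\bar X\le4(e^{2h^2}-1)^{1/2}. \tag{5}$$

In particular, $\hat R\to R$ almost surely if $\mathrm E[X]<\infty$ and $h\to0$.

*Proof.* The first relation in (3) follows from (1). The integral in the second equals $e^{t^2h^2/2}\hat D(\theta+th^2)$, so (2) gives the bound, with equality at $t=0$. Hence $\pi_\theta$ has mass one, mean $\theta$ and variance at most $h^2$. Chebyshev's inequality gives (4).

By Jensen's inequality, $\int e^\theta d\hat G\le\bar X$. Under both $\pi_\theta$ and $N(\theta,h^2)$, the mean of $(e^{y-\theta}-1)^2$ is at most $e^{2h^2}-1$. Coupling the two laws through $\theta$ gives the inequality in (5). Next,

$$\hat R-R_n=\frac{\hat\Delta-\Delta_n}{2\bar X}+\hat R\,\frac{\bar X-\hat\mu}{\bar X}, \tag{6}$$

where $|\hat\Delta-\Delta_n|\le2W$ and $|\hat\mu-\bar X|\le W$. The same argument applies to the Lorenz curves, because the integrated quantile functions differ by at most $W$. The last assertion follows from the strong consistency of $R_n$. ∎

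## 3. LOCAL ANALYSIS OF THE LIKELIHOOD CONDITIONS

This section is deterministic, and takes the bandwidth as unit of length. We compare the maximizer with a strictly positive mixing measure, much as Nickl (2007) used an interior point of the parameter set. The comparison is localized by a weight, as in Caccioppoli's inequality for elliptic equations.

Throughout, $n$ is large and $C,c$ are positive constants whose value may change. We put

$$L=\log n,\qquad \chi(u)=1/\cosh(u/L),\qquad \|g\|^2=\int\chi|g|^2,\qquad V=[-L^3,L^3].$$

A quantity is *negligible* if it is $O(n^{-r})$ for every $r$, uniformly in the objects considered. The sign $\approx$ denotes equality up to a negligible term.

We need the tapered kernels

$$k_\omega(u)=\frac{\sin\omega u}{\pi u}\,e^{-u^2/(2L^2)},\qquad 1\le\omega\le3\sqrt L .$$

The Fourier transform of $k_\omega$ is $m_\omega(t)=\Pr(|t+Z/L|\le\omega)$, with $Z$ standard normal. Thus $1-m_\omega$ and its derivatives of fixed order are negligible at $0$. Convolution with $k_\omega$ therefore reproduces on $V$, up to a negligible error, polynomials of fixed degree with bounded coefficients.

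For $s\in\{-1,0,1\}$, put $\lambda=L^2/(L^2+s)$ and

$$H_s(u,\tau)=\frac{\sqrt\lambda}{2\pi}\exp\left\{\lambda\left(i\tau u-\frac{u^2}{2L^2}-\frac{s\tau^2}{2}\right)\right\}.$$

Gaussian integration gives $\varphi*H_{-1}=H_0$, $\varphi*H_0=H_1$ and $\int H_1\,d\tau=\varphi$. Since $k_\omega=\int_{|\tau|\le\omega}H_0\,d\tau$, the functions $k^*_\omega=\int_{|\tau|\le\omega}H_{-1}\,d\tau$ and $r_\omega=\int_{|\tau|>\omega}H_1\,d\tau$ satisfy

$$k_\omega=\varphi*k^*_\omega,\qquad r_\omega=\varphi-\varphi*k_\omega .$$

Differentiating these integrals, we get for each fixed $j\ge0$

$$|k_\omega^{(j)}(u)|+e^{-\omega^2/2}|k_\omega^{*(j)}(u)|+e^{\omega^2/2}|r_\omega^{(j)}(u)|\le L^Ce^{-u^2/(4L^2)}. \tag{7}$$

We also use integration by parts in the following form. If a signed measure $\rho$ has absolute value at most $a$ on every subinterval of an interval $J$, then

$$\left|\int_J t\,d\rho\right|\le a\left(\sup_J|t|+\int_J|t'|\right). \tag{8}$$

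*Proposition 2.* Fix $\beta>0$ and a sufficiently large $A$. Put $\kappa=L^{-A}$, and let $n^{-1/2}\le\varepsilon\le\kappa^3$. Let $Q$ and $G$ be nonzero measures of mass at most $n$, and let $p=\varphi*G$. Assume that:

(a) the function $D=\varphi*(Q/p)$ is at most $1$, with equality on the support of $G$;

(b) there is a polynomial $q$ of degree at most $\beta$, with $|q-1|\le\kappa$ on $3V$, such that the restriction $\xi$ of $Q-q\,du$ to $3V$ satisfies $|\xi(J)|\le\varepsilon$ for every interval $J$.

Define $\omega_0<\omega_1<\omega_2$ by

$$e^{-\omega_0^2/2}=\varepsilon\kappa^{-2},\qquad e^{-\omega_1^2/2}=\varepsilon\kappa^{-1},\qquad e^{-\omega_2^2/2}=\varepsilon\kappa^{2}.$$

Abbreviate the subscript $\omega_i$ to $i$, and put $\tilde p=q+k_1*\xi$ and $b=(k_2-k_1)*\xi$. Then, for $n\ge n_0(A,\beta)$ and with $C$ depending only on $\beta$:

(I) $\|(p-\tilde p)1_V\|\le C\|b\|+L^C\varepsilon\kappa$;

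(II) $|p(0)-\tilde p(0)|\le C(\omega_2-\omega_0)^{1/2}\|b\|+L^C\varepsilon\kappa$;

(III) $|(p-q)^{(j)}(u)|\le L^C\varepsilon$ and $|(1-D)^{(j)}(u)|\le L^C\varepsilon^2$, for $|u|\le L$ and $0\le j\le\beta+2$.

*Proof. Step 1: crude bounds.* Put $\nu=Q/p-du$, so that $D-1=\varphi*\nu$. Since $D\le1$, the measure $|\nu|$ gives mass at most $C$ to every unit interval of the line.

By (b), unit intervals in $3V$ have $Q$-mass between $1/2$ and $2$. The proof of (4) uses only (a), so unit intervals meeting $2V$ have $G$-mass at most $C$. Hence $p+|p'|\le C$ on $\frac32V$.

For $u\in V$, the inequality $D(u)\le1$ forces $p(y)\ge c$ at some $y$ with $|y-u|\le1/2$. The Cauchy–Schwarz inequality gives $p(y)^2\le e^{(y-u)^2}p(u)\,p(2y-u)$. Therefore

$$c\le p\le C\quad\text{on }V. \tag{9}$$

*Step 2: a positive competitor.* Let $q^*=\sum_j(-1/2)^jq^{(2j)}/j!$, so that $\varphi*q^*=q$. Markov's inequality for polynomials gives $|q^*-1|+|q'|\le C\kappa$ on $3V$. By (7) and (8),

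$$|(k_i*\xi)^{(j)}|\le L^C\varepsilon,\qquad |k_1^**\xi|\le L^C\kappa,\qquad |r_2*\xi|\le L^C\varepsilon^2\kappa^2. \tag{10}$$

For large $A$, the function $q^*+k_1^**\xi$ thus lies between $1/2$ and $2$ on $2V$. Let $\tilde G$ be the measure on $2V$ with this density, and put

$$\gamma=G-\tilde G,\qquad g=\varphi*\gamma,\qquad \zeta=\xi-(k_1*\xi)\,du,\qquad \mathcal E=\|g\|+n^{-2}.$$

Then $|\gamma|(\mathbb R)\le2n$ and $\int\chi\,d|\gamma|\le CL$. Also $|\zeta|(\mathbb R)\le L^C$, and $|\zeta(J)|\le L^C\varepsilon$ for intervals $J\subset V$. On $V$ we have $\varphi*\tilde G\approx\tilde p$, and likewise for derivatives of fixed order. So, on $V$,

$$p\approx\tilde p+g,\qquad p\,d\nu\approx d\zeta-g\,du,\qquad |p-1|+|p'|\le C\kappa+|g|+|g'|. \tag{11}$$

*Step 3: the weight almost commutes with the convolution.* Let $T=\varphi*(\chi\gamma)$. We claim that

$$\|T/\chi-g\|\le CL^{-1/2}\mathcal E,\qquad \|T'/\chi\|+\|g'\|\le CL^{1/2}\mathcal E. \tag{12}$$

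The function $g$ is entire, and $|g(u+z)|\le ne^{(\operatorname{Im}z)^2/2}$. Hence $\|g(\cdot+z)\|\le n^2$ when $|\operatorname{Im}z|\le\sqrt L$. For real $z$ we have $\|g(\cdot+z)\|\le e^{|z|/(2L)}\mathcal E$.

Apply Hadamard's three lines theorem to the $L^2(\chi)$-valued function $z\mapsto\chi(z)g(\cdot+z)$, on each strip $0\le\pm\operatorname{Im}z\le\sqrt L$. Since $n^2\le e^{4L}\mathcal E$, it gives

$$\|g(\cdot+z)\|\le C\mathcal E\,e^{4\sqrt L|z|},\qquad |z|\le\sqrt L .$$

The function $g_j(u)=\int(v-u)^j\varphi(u-v)\,\gamma(dv)$ is the $j$-th derivative of $e^{z^2/2}g(u+z)$ at $z=0$. In particular $g_0=g$ and $g_1=g'$. Cauchy's estimate on the circle $|z|=j/\sqrt L$ yields

$$\|g_j\|\le(C\sqrt L)^j\,\mathcal E,\qquad 1\le j\le\ell:=\lfloor L\rfloor .$$

Cauchy's estimate on a disc of radius $L$ also gives $|\chi^{(j)}|\le Cj!\,L^{-j}\chi$.

Now expand $\chi(v)$ about $u$ in the integrals defining $T(u)$ and $T'(u)$. The Taylor remainder of order $\ell$ is at most $CL^{-\ell}|v-u|^\ell e^{|v-u|/L}\chi(u)$. It contributes at most $nL(C/\sqrt L)^\ell\chi(u)$, a negligible multiple of $\chi(u)$. Thus

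$$\frac T\chi\approx\sum_{j<\ell}\frac{\chi^{(j)}}{j!\,\chi}\,g_j,\qquad \frac{T'}\chi\approx\sum_{j<\ell}\frac{\chi^{(j)}}{j!\,\chi}\,g_{j+1},$$

and summing geometric series proves (12).

*Step 4: the energy inequality.* Put $\Lambda=\int\chi(1-D)\,d\tilde G\ge0$. Since $D=1$ on the support of $G$,

$$\Lambda=\int\chi(D-1)\,d\gamma=\int T\,d\nu .$$

As $|T|\le Cn\chi$, the complement of $V$ contributes negligibly to this integral and to $\int T\,d\zeta$. By (11),

$$\Lambda+\int_V\frac{Tg}{p}\approx\int T\,d\zeta+\int_VT\,\frac{1-p}{p}\,d\zeta . \tag{13}$$

By (9) and (12), the integral on the left is at least $c\mathcal E^2-Cn^{-4}$. By (8), (11), (12) and the Cauchy–Schwarz inequality, the last integral is at most $L^C\varepsilon\mathcal E(\kappa+\mathcal E)$.

For the remaining one, write $\zeta=b\,du+\{\xi-(k_2*\xi)\,du\}$. Then (10) and (12) give

$$\int T\,d\zeta=\int Tb+\int\chi\,(r_2*\xi)\,d\gamma\le C\mathcal E\|b\|+L^C\varepsilon^2\kappa^2 .$$

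For large $A$ we have $L^C\varepsilon\to0$, so the terms containing $\mathcal E$ can be absorbed in the left side of (13). This leaves

$$\Lambda+\mathcal E^2\le C\|b\|^2+L^C\varepsilon^2\kappa^2, \tag{14}$$

which proves (I). Now $\|b\|\le L^C\varepsilon$, $0\le 1-D\le1$, and $\tilde G$ has density at least $1/2$ on $2V$. Hence also

$$\mathcal E\le L^C\varepsilon,\qquad \int\chi\,|1-D|\le L^C\varepsilon^2. \tag{15}$$

*Step 5: pointwise bounds.* For every $\omega$,

$$g=k_\omega*g+r_\omega*\gamma,\qquad D-1=k_\omega*(D-1)+r_\omega*\nu .$$

Take $\omega=3\sqrt L$, so that $e^{-\omega^2/2}=n^{-9/2}$, and differentiate. Then (7), (15), (10) and (11) give (III).

To prove (II), take $\omega=\omega_2$ and write

$$g(0)=\int k_0g+\int(k_2-k_0)g+(r_2*\gamma)(0). \tag{16}$$

The third term is at most $L^C\varepsilon\kappa^2$ in absolute value. Plancherel's theorem and the inequality $e^{-t^2}\cosh t\le1$ give $\int(k_2-k_0)^2/\chi\le(\omega_2-\omega_0)/\pi$. So the second term is at most $(\omega_2-\omega_0)^{1/2}\mathcal E$ in absolute value.

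For the first term, (11) gives

$$\int k_0g\approx\int k_0\,d\zeta-\int k_0\,d\nu-\int_Vk_0\,\frac{p-1}{p}\,(d\zeta-g\,du).$$

We bound these three integrals in turn.

- We have $\omega_1-\omega_0\ge c(\log L)/\sqrt L$, so $\int m_0(1-m_1)$ is negligible. Hence so is $\int k_0\,d\zeta=\int(k_0-k_0*k_1)\,d\xi$.
- By (7) and (15), $|\int k_0\,d\nu|=|\int k_0^*(D-1)|\le L^Ce^{\omega_0^2/2}\varepsilon^2=L^C\varepsilon\kappa^2$.
- By (8), (11), (12) and (15), the last integral is at most $L^C\varepsilon\kappa$ in absolute value.

Inserting these bounds and (14) in (16) proves (II). ∎

*Remark 1.* The proof shows where the cutoff comes from. Matching a fluctuation of size $\varepsilon$ at frequency $\omega$ changes the mixing measure by about $\varepsilon e^{\omega^2/2}$. The likelihood does so as long as positivity allows, that is, up to $\omega^2\simeq2\log(1/\varepsilon)$. Sampling fluctuations have size $\varepsilon\simeq(nh)^{-1/2}$.

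## 4. EQUIVALENT KERNEL AND ASYMPTOTIC DISTRIBUTION OF THE DENSITY ESTIMATOR

Let $k$ be the largest integer smaller than $\beta$. The $C^\beta$ norm is the sum of the uniform norms of the derivatives of order $0,\dots,k$ and of the $(\beta-k)$-Hölder constant of the $k$-th derivative. The next proposition is the main result. It assumes nothing about the population away from the interval considered.

*Proposition 3.* Suppose that $P$ has a positive density $f$ of class $C^\beta$, $\beta>0$, on a neighbourhood of a compact interval $I$. Fix $\delta>0$, let $n^{-1+\delta}\le h\le n^{-\delta}$, and put $\Omega=h^{-1}\sqrt{\log(nh)}$.

(I) With probability tending to one, for all such $h$ and all integers $0\le j<\beta$,

$$\sup_I|\hat f^{(j)}-f^{(j)}|\le L^Ch^{-j}\{(nh)^{-1/2}+h^\beta\}.$$

(II) If $h$ is nonrandom and $\Omega^{2\beta+1}\ge cn$, then

$$\int_I(\hat f-f)^2=O_p(\Omega/n).$$

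For $h=n^{-1/(2\beta+1)}\sqrt{\log n}$, this is $O_p(n^{-2\beta/(2\beta+1)})$.

(III) If $h$ is nonrandom and $\Omega^{2\beta+1}\ge n\log n$, then for every $x\in I$

$$\hat f(x)-f(x)=\frac1n\sum_{i=1}^n\left\{S_\Omega(x-Y_i)-\mathrm E[S_\Omega(x-Y_i)]\right\}+o_p\left(\sqrt{\Omega/n}\right), \tag{17}$$

and

$$\left(\frac{\pi nh}{\sqrt{\log(nh)}}\right)^{1/2}\{\hat f(x)-f(x)\}\xrightarrow{d}N(0,f(x)). \tag{18}$$

*Proof.* With probability tending to one,

$$|P_n(J)-P(J)|\le C\left(\sqrt{P(J)L/n}+L/n\right)\quad\text{for all intervals }J. \tag{19}$$

To see this, write $Y_i=F^{-1}(U_i)$ with $U_i$ uniform, and apply Bernstein's inequality to the intervals with endpoints in $\{0,1/n,\dots,1\}$. The pathwise bounds below hold on this event.

For a point $x$, define

$$Q(J)=\frac{P_n(x+hJ)}{hf(x)},\qquad G(J)=\frac{\hat G(x+hJ)}{hf(x)}. \tag{20}$$

Then $p(u)=\hat f(x+hu)/f(x)$ and $D(u)=\hat D(x+hu)$, so assumption (a) of Proposition 2 holds.

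Let $q$ be the Taylor polynomial of degree $k$ of $f(x+hu)/f(x)$ at $u=0$. Suppose that $hf(x)\le1$ and that $f/f(x)$ has $C^\beta$ norm at most $L^C$ on $x+3hV$. Then (19) and Taylor's formula give (b) with

$$\varepsilon=L^{C_0}\{(nhf(x))^{-1/2}+h^\beta\}, \tag{21}$$

where $C_0$ does not depend on $A$. The other requirements of Proposition 2 hold as soon as $nhf(x)\ge L^{C_1}$, for a suitable $C_1=C_1(A)$.

Choose compact intervals $I\subset I'\subset I''$, each interior to the next, within the given neighbourhood. The conditions above hold uniformly for $x\in I'$. Statement (I) is then Proposition 2(III) at $u=0$.

Under the assumptions of (II) or (III) we have $h^\beta\le L^C(nh)^{-1/2}$. After increasing $C_0$, we may use the single value $\varepsilon=L^{C_0}(nh)^{-1/2}$ for all $x\in I'$. Choose $A$ so large that the terms $L^C\varepsilon\kappa$ in Proposition 2 are at most $(nh)^{-1/2}$. The cutoffs are nonrandom, and $\omega_i^2=\log(nh)+O(\log L)$. Therefore

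$$\omega_i=h\Omega+O(\eta),\qquad \eta=(\log L)/\sqrt L,\qquad h\Omega\asymp\sqrt L .$$

Put $K_i(y)=h^{-1}k_i(y/h)$, $\tilde f=K_1*P_n$ and $B=(K_2-K_1)*P_n$. By (7) and the reproduction of polynomials, for $u\in V$,

$$f(x)\tilde p(u)\approx\tilde f(x+hu),\qquad f(x)b(u)\approx B(x+hu).$$

Parts (I) and (II) of Proposition 2 become

$$\int_V\chi(u)(\hat f-\tilde f)^2(x+hu)\,du\le C\int_V\chi(u)B^2(x+hu)\,du+\frac C{nh}, \tag{22}$$

$$(\hat f-\tilde f)^2(x)\le C\eta\int_V\chi(u)B^2(x+hu)\,du+\frac C{nh}. \tag{23}$$

It remains to study the linear statistics $\tilde f$ and $B$. On $I''$, Plancherel's theorem gives

$$\operatorname{Var}\tilde f\le C\Omega/n,\qquad \operatorname{Var}B\le C\eta/(nh).$$

Let $f_0\in C^\beta$ have compact support and agree with $f$ near $I''$. Then $K_i*P\approx K_i*f_0$ on $I''$. By Jackson's theorem there is a function $f_1$, with Fourier transform supported in $[-\Omega/2,\Omega/2]$, that is within $C\Omega^{-\beta}$ of $f_0$ in both $L^2$ and $L^\infty$. In both norms $K_i*f_1\approx f_1$. Since $0\le m_i\le1$ and $\int|K_i|\le C\log L$, we obtain

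$$\int(K_i*f_0-f_0)^2\le C\Omega^{-2\beta},\qquad \sup|K_i*f_0-f_0|\le C\Omega^{-\beta}\log L. \tag{24}$$

Integrate (22) over $x\in I'$ and divide by $\int_V\chi$. This gives

$$\int_I(\hat f-\tilde f)^2\le C\int_{I''}B^2+\frac C{nh}.$$

The expectations of the right side and of $\int_I(\tilde f-f)^2$ are $O(\Omega/n+\Omega^{-2\beta})$. This proves (II).

Under the assumption of (III), $\Omega^{-2\beta}\le\Omega/(nL)$. The right side of (23) then has expectation at most

$$C\eta L\left\{\frac\eta{nh}+\Omega^{-2\beta}\log^2L\right\}+\frac C{nh}\le C\,\frac{\log^3L}{\sqrt L}\cdot\frac\Omega n=o(\Omega/n).$$

By (24), the bias of $\tilde f(x)$ is $o(\sqrt{\Omega/n})$. Plancherel's theorem gives $\int(K_1-S_\Omega)^2\le C\eta/h$, and both kernels are bounded by $1/(\pi|y|)$ in absolute value. Hence $(K_1-S_\Omega)*P_n(x)$ has variance $O((\eta/h+1)/n)=o(\Omega/n)$, and (17) follows.

Finally, $\mathrm E[S_\Omega^2(x-Y)]\sim f(x)\Omega/\pi$, $\mathrm E|S_\Omega(x-Y)|=O(\log\Omega)$, and $|S_\Omega|\le\Omega=o(\sqrt{n\Omega})$. Lindeberg's theorem gives (18). ∎

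*Remark 2.* For Gaussian mixtures of fixed scale, the Fourier integral estimator with cutoff of order $\sqrt{\log n}$ is known to be rate optimal (Kim, 2014). Proposition 3 shows that, when the scale shrinks polynomially, maximum likelihood selects such a cutoff by itself, although (1) is always a probability density. The case of a fixed scale is not covered. Our bound on the relative error in (17) decreases only logarithmically, so (18) need not be accurate in samples of moderate size.

## 5. THE GINI INDEX: ASYMPTOTIC DISTRIBUTION AND CONFIDENCE INTERVALS

The Gini index depends on the whole distribution, so a global assumption is now needed.

$(\mathrm S_\beta)$ We have $\mathrm E[X^2]<\infty$, and log income has a bounded, positive density $f$ on $\mathbb R$. For some $M$ and every $y$, the $C^\beta$ norm of $\log f$ on $[y-1,y+1]$ is at most $M(1+|\log f(y)|)^M$.

Direct differentiation shows that the lognormal, gamma, Weibull, Dagum and Singh–Maddala (Burr) models satisfy $(\mathrm S_\beta)$ for every $\beta$, provided the variance is finite. So do their finite mixtures. Pareto-type tails and multimodality are therefore allowed.

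*Proposition 4.* Assume $(\mathrm S_\beta)$ and fix $a>0$. With probability tending to one, for all $0<h\le n^{-a}$ simultaneously,

$$\sup|\hat F-F_n|+W\le L^C\left(\sqrt{h/n}+h^{\beta+1}+n^{-1}\right), \tag{25}$$

$$|\hat R-R_n|\le L^C\left(h^{3/2}n^{-1/2}+h^{2\beta+2}+n^{-1}\right). \tag{26}$$

*Proof.* Let $\mu=\mathrm E[X]$. With probability tending to one, (19) holds together with

$$\frac\mu2\le\bar X\le2\mu,\qquad \int(F_n-F)^2e^y\,dy\le\frac Ln,\qquad \frac1n\sum_{i=1}^n\frac{X_i}{\sqrt{f(Y_i)}}\le L. \tag{27}$$

Indeed, the integral in (27) has mean at most $\mu/n$. For the last bound, $\max_iY_i\le L$ with probability tending to one, and $\int_{-\infty}^Le^y\sqrt f\,dy\le C+(L\,\mathrm E[X^2])^{1/2}$. We work on this event.

By $(\mathrm S_\beta)$, whenever $f(x)\ge1/n$,

$$\tfrac12\le f/f(x)\le2\quad\text{and}\quad f/f(x)\text{ has }C^\beta\text{ norm at most }L^C,\qquad\text{on }x+3hV. \tag{28}$$

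*Step 1: a single component.* For an atom $\theta$ of $\hat G$, let $\sigma_\theta$ be the image of $\pi_\theta-N(\theta,h^2)$ under $y\mapsto u=(y-\theta)/h$. By (3),

$$\int\psi\,d(P_n-\hat P)=\iint\psi(\theta+hu)\,\sigma_\theta(du)\,\hat G(d\theta). \tag{29}$$

The measure $\sigma_\theta$ annihilates affine functions, and $|\sigma_\theta|(|u|>t)\le4e^{-t^2/2}$. Put

$$\varepsilon_\theta=\min\{1,\ (nhf(\theta))^{-1/2}+h^\beta\}\ge n^{-1/2}.$$

Let $\psi$ be either $e^y$ or $\psi_0(y)=\mathrm E|e^y-X|$. Since $\psi_0''=e^y(2F-1+2f)$, in both cases $|\psi''|\le Ce^y$. We claim that, for all intervals $J$,

$$|\sigma_\theta(J)|\le L^C\varepsilon_\theta,\qquad \left|\int\psi(\theta+hu)\,\sigma_\theta(du)\right|\le L^Ce^\theta h^2\varepsilon_\theta^2. \tag{30}$$

If $nhf(\theta)<L^{C_1}$, then $\varepsilon_\theta\ge L^{-C}$. The first bound is trivial, and the second follows from a second-order Taylor expansion.

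Otherwise, by (28), Proposition 2 applies to the rescaling (20) at $x=\theta$, with $\varepsilon$ as in (21). In its notation,

$$d\sigma_\theta=\varphi\,d\nu=\frac\varphi p\,\{d\xi+(q-p)\,du\}\quad\text{on }[-L,L].$$

The first bound in (30) follows from (8), Proposition 2(III) and the Gaussian tails.

For $j\ge1$, the integral of the $j$-th Hermite polynomial with respect to $\sigma_\theta$ is $D^{(j)}(0)$. By Proposition 2(III), the moments of $\sigma_\theta$ of orders $2,\dots,k+2$ are therefore at most $L^C\varepsilon_\theta^2$ in absolute value.

Expand $\psi(\theta+hu)$ to degree $k+2$. By (28), the coefficients of degree at least two are bounded by $L^Ce^\theta h^2$, so the polynomial part obeys (30). On $[-L,L]$, the remainder and its derivative are bounded by $L^Ce^\theta h^{\beta+2}$. By (8), its integral there is at most $L^Ce^\theta h^{\beta+2}\varepsilon_\theta$, and $h^\beta\le\varepsilon_\theta$. Outside $[-L,L]$ the remainder is bounded by $L^Ce^\theta h^2e^{|u|}$, so it contributes a negligible multiple of $e^\theta h^2$. This proves (30).

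*Step 2: summing over components.* If $|y-\theta|\le2h$, then (28) implies

$$\min\{1,(nhf(\theta))^{-1/2}\}\le2(nhf(y))^{-1/2}.$$

Using (3), (4) and (27), we get

$$\int e^\theta\varepsilon_\theta^j\,\hat G(d\theta)\le CL(nh)^{-1/2}+Ch^{j\beta},\qquad j=1,2. \tag{31}$$

By (29), (30) and the Gaussian tails,

$$W\le h\iint e^{\theta+hu}\,|\sigma_\theta((-\infty,u])|\,du\,\hat G(d\theta)\le L^Ch\int e^\theta\varepsilon_\theta\,\hat G(d\theta).$$

With (31), this proves the bound on $W$ in (25).

To bound $|\hat F(y)-F_n(y)|$, note that atoms farther than $hL$ from $y$ contribute negligibly to (29). Let $f^+$ be the maximum of $f$ within distance $h(L+2)$ of $y$. By (4) and (19), the remaining atoms have total mass at most $CL(hf^++1/n)$. If $nhf^+<1$, their contribution is at most $CL/n$. Otherwise $f\ge f^+/2$ at all of them, by (28), and their contribution is at most $L^Chf^+\{(nhf^+)^{-1/2}+h^\beta\}$. Since $f$ is bounded, (25) follows.

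*Step 3: the index.* By (29)–(31), both $|\hat\mu-\bar X|$ and $|\int\psi_0\,d(\hat P-P_n)|$ are at most $L^C(h^{3/2}n^{-1/2}+h^{2\beta+2})$.

Let $\Delta$ be the population mean difference. Any distribution function $F_1$ of log income, with finite mean income, has mean difference

$$2\int F_1(1-F_1)\,e^y\,dy=2\int\psi_0\,dF_1-\Delta-2\int(F_1-F)^2e^y\,dy.$$

Applying this identity to $\hat F$ and to $F_n$ gives

$$|\hat\Delta-\Delta_n|\le2\left|\int\psi_0\,d(\hat P-P_n)\right|+4W\sup|\hat F-F_n|+6\int(F_n-F)^2e^y\,dy.$$

Now (25), (27) and (6) give (26). ∎

To construct a confidence interval, let $\hat\sigma_R^2$ be the sample variance of the $n$ numbers

$$\frac1{\bar X}\left(\frac1n\sum_{j=1}^n|X_i-X_j|-R_nX_i\right),\qquad i=1,\dots,n.$$

*Proposition 5.* Assume $(\mathrm S_\beta)$. Let $h>0$ be any bandwidth, possibly depending on the data, such that $\Pr(h\le n^{-a})\to1$.

(I) If $a>1/(4\beta+4)$, then $\hat R-R_n=o_p(n^{-1/2})$ and

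$$\sqrt n\,\frac{\hat R-R}{\hat\sigma_R}\xrightarrow{d}N(0,1).$$

Hence $\hat R\pm\Phi^{-1}(1-\alpha/2)\,\hat\sigma_R/\sqrt n$ has asymptotic coverage $1-\alpha$.

(II) If $a>1/(2\beta+2)$, the fitted distribution function and Lorenz curve are uniformly within $o_p(n^{-1/2})$ of the empirical ones.

(III) For $h=n^{-1/(2\beta+1)}\sqrt{\log n}$, the conclusions of (I) and (II) hold, and $\int_I(\hat f-f)^2=O_p(n^{-2\beta/(2\beta+1)})$ on every compact interval $I$. Suppose also that $\beta>2$, and that the zeros of $f'$ in $I$ are simple and interior. Then $\hat f$ and $f$ have the same number of modes in $I$, with probability tending to one.

*Proof.* By Hoeffding (1948), $\sqrt n(R_n-R)$ is asymptotically normal with variance

$$\sigma_R^2=\mu^{-2}\operatorname{Var}\{\psi_0(Y)-RX\}.$$

This is positive, because $x\mapsto\mathrm E|x-X|$ is strictly convex on $(0,\infty)$. Furthermore,

$$\sup_x\Big|n^{-1}\sum_j|x-X_j|-\mathrm E|x-X|\Big|\le\int|F_n-F|\,e^y\,dy\to0$$

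almost surely, so $\hat\sigma_R\to\sigma_R$. Statement (I) now follows from (26), and (II) from (25) and (5).

The bandwidth in (III) satisfies both conditions, since $1/(2\beta+1)>1/(2\beta+2)$. The rate is Proposition 3(II). If $\beta>2$, Proposition 3(I) shows that $\hat f'\to f'$ and $\hat f''\to f''$ uniformly on $I$, in probability. So, with probability tending to one, $\hat f'$ has exactly one zero near each zero of $f'$, with the same change of sign, and no other zero in $I$. ∎

*Remark 3.* Under $(\mathrm S_\beta)$, a bandwidth of order $n^{-1/5}$, including a data-driven one, is admissible in (I) as soon as $\beta>1/4$. For the models listed at the beginning of this section, every $a>0$ is admissible. Thus the freedom in the choice of bandwidth that Conti and Giorgi (2001) hoped for does hold for these populations, at all polynomial speeds, once the kernels are placed by maximum likelihood. The bandwidth in (III) depends on $\beta$, and we do not study its adaptive selection.

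## REFERENCES

P.J. BICKEL, Y. RITOV (2003), *Nonparametric estimators which can be "plugged-in"*, "The Annals of Statistics", 31, pp. 1033-1053.

P.L. CONTI, G.M. GIORGI (2001), *Distribution-free estimation of the Gini inequality index: the kernel method approach*, "Statistica", 61, n. 1.

K.B. DAVIS (1975), *Mean square error properties of density estimates*, "The Annals of Statistics", 3, pp. 1025-1030.

E. FLACHAIRE, O. NUÑEZ (2007), *Estimation of the income distribution and detection of subpopulations: an explanatory model*, "Computational Statistics and Data Analysis", 51, pp. 3368-3380.

S. GEMAN, C.-R. HWANG (1982), *Nonparametric maximum likelihood estimation by the method of sieves*, "The Annals of Statistics", 10, pp. 401-414.

C.R. GENOVESE, L. WASSERMAN (2000), *Rates of convergence for the Gaussian mixture sieve*, "The Annals of Statistics", 28, pp. 1105-1127.

S. GHOSAL, A.W. VAN DER VAART (2001), *Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities*, "The Annals of Statistics", 29, pp. 1233-1263.

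E. GINÉ, R. NICKL (2008), *Uniform central limit theorems for kernel density estimators*, "Probability Theory and Related Fields", 141, pp. 333-387.

E. GINÉ, R. NICKL (2010), *Adaptive estimation of a distribution function and its density in sup-norm loss by wavelet and spline projections*, "Bernoulli", 16, pp. 1137-1163.

W. HOEFFDING (1948), *A class of statistics with asymptotically normal distribution*, "The Annals of Mathematical Statistics", 19, pp. 293-325.

M.C. JONES, D.A. HENDERSON (2009), *Maximum likelihood kernel density estimation: on the potential of convolution sieves*, "Computational Statistics and Data Analysis", 53, pp. 3726-3733.

J. KIEFER, J. WOLFOWITZ (1956), *Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters*, "The Annals of Mathematical Statistics", 27, pp. 887-906.

A.K.H. KIM (2014), *Minimax bounds for estimation of normal mixtures*, "Bernoulli", 20, pp. 1802-1818.

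W. KRUIJER, J. ROUSSEAU, A.W. VAN DER VAART (2010), *Adaptive Bayesian density estimation with location-scale mixtures*, "Electronic Journal of Statistics", 4, pp. 1225-1257.

B.G. LINDSAY (1983), *The geometry of mixture likelihoods: a general theory*, "The Annals of Statistics", 11, pp. 86-94.

E. MAMMEN, J.S. MARRON, N.I. FISHER (1992), *Some asymptotics for multimodality tests based on kernel density estimates*, "Probability Theory and Related Fields", 91, pp. 115-132.

C. MAUGIS-RABUSSEAU, B. MICHEL (2013), *Adaptive density estimation for clustering with Gaussian mixtures*, "ESAIM: Probability and Statistics", 17, pp. 698-724.

R. MUKHERJEE, B. SEN (2018), *On efficiency of the plug-in principle for estimating smooth integrated functionals of a nonincreasing density*, arXiv:1808.07915.

R. NICKL (2007), *Donsker-type theorems for nonparametric maximum likelihood estimators*, "Probability Theory and Related Fields", 138, pp. 411-449.

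B.U. PARK, J.S. MARRON (1990), *Comparison of data-driven bandwidth selectors*, "Journal of the American Statistical Association", 85, pp. 66-72.

B.W. SILVERMAN (1984), *Spline smoothing: the equivalent variable kernel method*, "The Annals of Statistics", 12, pp. 898-916.

C.-H. ZHANG (2009), *Generalized maximum likelihood estimation of normal mixture densities*, "Statistica Sinica", 19, pp. 1297-1318.

## RIASSUNTO

*Stima non parametrica di una densità regolare dei redditi e del suo indice di Gini: il nucleo equivalente della massima verosimiglianza*

Si studia lo stimatore a nucleo gaussiano con centri e pesi di massima verosimiglianza, quando $h$ e $1/(nh)$ tendono a zero a velocità polinomiale. Dove la densità del logaritmo del reddito è positiva e hölderiana, e con un lieve sottolisciamento, l'errore equivale alla fluttuazione di uno stimatore a nucleo di Fourier ed è asintoticamente normale. Con una banda opportuna si ottiene il tasso minimax in $L^2$ sugli intervalli compatti, senza perdite logaritmiche. Se la varianza è finita e vale una condizione globale di regolarità, la stessa stima fornisce intervalli di confidenza asintoticamente validi per l'indice di Gini.

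## SUMMARY

*Nonparametric estimation of a smooth income density and of its Gini index: the equivalent kernel of maximum likelihood*

We study the Gaussian kernel estimator whose centres and weights maximize the likelihood, when $h$ and $1/(nh)$ tend to zero polynomially. Where the density of log income is positive and Hölder of any order, and under slight undersmoothing, its error is equivalent to the fluctuation of the Fourier integral estimator with cutoff $\sqrt{\log(nh)}/h$, and is asymptotically normal. With a suitable bandwidth it attains the minimax $L^2$ rate on compact intervals, without logarithmic loss. Under finite income variance and a global smoothness condition on the log density, the same estimate has a distribution function and a Lorenz curve root-$n$ equivalent to the empirical ones, and gives asymptotically valid confidence intervals for the Gini index.
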